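# When Is a Pseudo-Marginal Target the Posterior of a Proper Scoring Rule?

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo-marginal MCMC for a scoring rule posterior replaces the exponentiated score by a simulated weight. Its target is usually treated as an approximation, but it is also the exact posterior of another scoring rule. We ask when that rule is proper. On a compact connected data space, propriety and continuity prevent the expected weight from having complex zeros. As a consequence, the lightest possible tail for the simulation cost is roughly $j^{-j/m}$, where $m$ is the number of simulations needed to estimate the score itself without bias. No fixed number of simulations per observation suffices, and kernel scores are exactly the cheapest informative choices. Without continuity, we classify the proper targets with a fixed number of simulations. They are discrete forms of noisy Approximate Bayesian Computation (ABC), and none is strictly proper for continuous data. The answer changes if each observation carries a random variable that is drawn once and then frozen. With one simulation per observation, noisy ABC is the only solution, while two simulations yield a positive multiple of any bounded continuous kernel score. For regular models, further simulations give an error that decreases factorially, uniformly in the sample size.

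## 1 Introduction

Consider a model $P_\theta$ that can be simulated but whose likelihood cannot be evaluated. Building on Bissiri et al. (2016), Pacchiardi, Khoo and Dutta (2021) base inference on the *scoring rule posterior*

$$\pi_S(\theta\mid \mathbf y_n)\propto\pi(\theta)\exp\Big\{-w\sum_{i=1}^nS(P_\theta,y_i)\Big\},\tag{1}$$

where $S$ is a Scoring Rule (SR) and $w>0$ is a learning rate. Their main examples are the kernel score

$$S_k(P,y)=\mathbb E\,k(X,X')-2\,\mathbb E\,k(X,y),\qquad X,X'\sim P\text{ independent},$$

and the energy score, for which $k(x,y)=-\|x-y\|$. Both have an unbiased estimator $\hat S$ based on $m\ge2$ simulations.

Inserting $\hat S$ in (1) gives a Pseudo-Marginal (PM) MCMC algorithm (Andrieu and Roberts, 2009). Since $\mathbb Ee^{-w\hat S}\neq e^{-wS}$, its target differs from (1). Pacchiardi et al. show that the difference vanishes as $m\to\infty$, and Frazier et al. (2024) quantify it.

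However, the reason for choosing $S$ was its propriety, and the PM target is itself built from a scoring rule, namely $-\log\mathbb Ee^{-w\hat S}$. If that rule were strictly proper, consistency would need no limit in $m$. We therefore ask: **among all ways of turning simulations into a non-negative weight, which ones induce a proper scoring rule?**

We obtain three answers.

- Among continuous proper scores, those that can be induced with a factorially light cost are exactly those with a finite-sample unbiased estimator. The optimal decay of the cost is determined by the sample size of that estimator (Theorem 1).
- With a fixed number of simulations, the discontinuous solutions form an explicit family, and none is strictly proper for continuous data (Theorem 2).
- With frozen noise, one simulation gives only noisy ABC (Theorem 3), while two give all bounded continuous kernel scores up to scale (Theorem 4). A fixed number also approximates (1) uniformly in $n$ (Theorem 5).

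Section 2 defines the induced scoring rule. Sections 3 and 4 treat weights without and with frozen noise. We discuss earlier work in Section 5 and conclude in Section 6. Proofs are in Appendix A.

### 1.1 Notation

The data space $\mathcal X\subseteq\mathbb R^d$ and parameter space $\Theta\subseteq\mathbb R^p$ are Borel sets. Observations $y$ are i.i.d. from $P_0$, and simulations are denoted by $x$. Distributions carry the weak topology. For a probability measure $\mu$, the class $\mathcal P_\mu$ consists of the distributions whose $\mu$-density is bounded above and away from zero. We write $D_h$ for the derivative in direction $h$.

## 2 Pseudo-marginal targets as scoring rule posteriors

### 2.1 Background definitions

We allow a scoring rule to take a block $\mathbf y\in\mathcal X^r$ of observations, and put $S(P,Q)=\mathbb E_{\mathbf Y\sim Q^{\otimes r}}S(P,\mathbf Y)$. The rule is *proper* relative to a class if $S(P,Q)\ge S(Q,Q)$ on that class. It is *strictly proper* if equality forces $P=Q$ (Gneiting and Raftery, 2007). Rules that differ by a function of $\mathbf y$ give the same posterior, and we identify them. From Section 3.2 onwards, $r=1$.

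A *weight* is a possibly randomized procedure whose inputs are a block $\mathbf y$ and an auxiliary value $u$. It requests independent simulations from $P$, stops almost surely after $N$ of them, and returns a number $W\ge0$. It has no other access to $P$ or $\theta$. The weight has *budget* $m$ if $N\le m$. We write

$$L(P,\mathbf y,u)=\mathbb E[W].$$

### 2.2 The induced scoring rule

Split the data into blocks $\mathbf y^{(i)}$. Before the chain starts, draw i.i.d. values $u_i$ independently of the data; we call these the *frozen noise*. At each proposed $\theta$, run the weight independently for each block and multiply the outputs. The PM chain then targets

$$\pi_W(\theta\mid\mathbf y_n)\propto\pi(\theta)\prod_iL(P_\theta,\mathbf y^{(i)},u_i).\tag{2}$$

The *induced scoring rule* is

$$S_W(P,\mathbf y)=-\mathbb E_U\log L(P,\mathbf y,U).$$

A weight is *plain* if it uses no frozen noise. In that case we omit $u$, and (2) is exactly the SR posterior for $S_W$ with learning rate one. Plain weights include $e^{-w\hat S}$, its non-negative bias corrections, ABC kernels and estimated synthetic likelihoods.

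**Remark 1 (Propriety and consistency).** Take a two-point model $\{Q,P\}$ with data from $Q$. In the settings below, the log posterior odds of $Q$ form a random walk with bounded increments of mean $S_W(P,Q)-S_W(Q,Q)$. Hence (2) is almost surely consistent for all such models if and only if $S_W$ is strictly proper. If $S_W$ is not proper, (2) converges to the wrong point for some model.

**Remark 2 (One batch for all observations).** Pacchiardi et al. use the same $m$ simulations for the whole dataset. Then $L(P,\mathbf y_n)\le\|dP/dQ\|_\infty^m\,L(Q,\mathbf y_n)$, so for fixed $m$ the odds between members of $\mathcal P_\mu$ stay bounded as $n$ grows. This is why we count simulations per observation or per block.

## 3 Proper targets of plain weights

### 3.1 Continuous scoring rules

We measure the cost of a plain weight by

$$\omega_j=\sup_{P,\mathbf y}\mathbb E\big[W\,\mathbf 1\{N\ge j\}\big].$$

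After division by $L(P,\mathbf y)$, the expectation is the probability, in the stationary PM chain given $\theta$, that the current weight used at least $j$ simulations. For bounded weights it is also at most a constant times $\mathbb P(N\ge j)$. Define the *cost index*

$$\alpha=\inf\{a>0:\ \omega_j=O(j^{-j/a})\}\in[0,\infty].$$

A finite budget gives $\alpha=0$. A bounded weight that uses a Poisson number of batches of size $m$ has $\alpha\le m$.

**Theorem 1.** *Let $\mathcal X$ be compact and connected. Let $S$ be a real-valued, jointly continuous, proper scoring rule on blocks of any size $r$. For an integer $m\ge0$, the following statements are equivalent:*

1. *$S$ is induced by a plain weight with cost index $\alpha<m+1$.*
2. *There is a continuous $\hat S$ such that $S(P,\mathbf y)=\mathbb E\,\hat S(X_1,\dots,X_m,\mathbf y)$ for all $P$ and $\mathbf y$, where the $X_i$ are i.i.d. from $P$.*
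3. *$S$ is induced by a bounded plain weight with cost index $\alpha\le m$.*

The proof is in Appendix A.1. The implication from 2 to 3 is the classical Poisson estimator; the new part is that 1 implies 2. Along a mixture of two distributions, $L$ extends to an entire function of the mixing proportion. Propriety confines its zeros to a countable set, and continuity then excludes them altogether. In particular, the optimal cost index is always an integer or infinite.

**Corollary 1.** *Let $\mathcal X$ be compact and connected, and let a plain weight induce a continuous proper rule $S_W$.*

1. *If the weight has a finite budget, $L(P,\mathbf y)$ does not depend on $P$, so the target is the prior.*
2. *If $\alpha<2$, the expected score $S_W(P,Q)$ does not depend on $P$.*
3. *If $\alpha<3$ and $r=1$, then $S_W$ is the kernel score of a continuous positive semi-definite kernel.*

Informative kernel scores are induced with $\alpha=2$. They are therefore characterized as the cheapest informative continuous proper rules for a single observation.

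**Remark 3 (The usual weight).** Take $W=\exp\{-w\sum_{i\le r}\hat S(\mathbf X_m,y_i)\}$ for the energy or Gaussian kernel score, restricted to a closed ball. Then $L$ is continuous and depends on $P$, so $S_W$ is improper for every $m$, $r$ and $w$. By continuity, propriety already fails on $\mathcal P_\mu$ with $\mu$ uniform. The same holds for every positive continuous modification of this weight whose expectation depends on $P$.

### 3.2 Arbitrary weights with a finite budget

We now drop continuity and all topological conditions. Fix a probability measure $\mu$ and assume:

**A1.** For almost all $(y,u)$, with $y\sim\mu$, we have $0<L(\mu,y,u)<\infty$.

Dividing $W$ by $L(\mu,y,u)$ does not change the target. We use this normalization to define $S_W$, which is then bounded in $y$ for each $P\in\mathcal P_\mu$.

**Theorem 2.** *Let a plain weight have budget $m$ and satisfy A1. Then $S_W$ is proper relative to $\mathcal P_\mu$ if and only if, for $\mu$-almost all $y$ and all $P\in\mathcal P_\mu$,*

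$$L(P,y)=c(y)\prod_j\Big(\int a_j\,dP\Big)^{a_j(y)},\tag{3}$$

*where $c>0$ and the $a_j:\mathcal X\to\{0,1,\dots,m\}$ are countably many measurable functions with $\int a_j\,d\mu>0$ and $\sum_ja_j=m$ almost everywhere.*

*Every function of the form (3) arises from a weight of budget $m$. Unless $\mu$ is discrete, none of them gives a strictly proper rule.*

The proof is in Appendix A.4. To interpret (3), let $\Gamma$ be the channel that sends $y$ to the label $j$ with probability $a_j(y)/m$. Then

$$S_W(P,Q)-S_W(Q,Q)=m\,\mathrm{KL}(\Gamma Q\,\|\,\Gamma P).\tag{4}$$

Thus $S_W$ is $m$ times the expected log score of a noisy label. For $m=1$, the only solutions are ABC algorithms that accept when the simulation and the observation fall in the same cell of a fixed countable partition.

## 4 Proper targets with frozen noise

### 4.1 One simulation

Noisy ABC (Fearnhead and Prangle, 2012; Dean et al., 2014) replaces each $y$, once and for all, by a draw $z$ from a density $\gamma(\cdot\mid y)$. It then uses the weight $\gamma(z\mid X)$. Its target is the standard posterior given the perturbed data, so the induced rule is proper. We prove the converse.

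Write a weight of budget one as $W(x,y,u)$, normalized as above. For $Y\sim\mu$, consider the random probability measure $Z(dx)=W(x,Y,U)\,\mu(dx)$.

**Theorem 3.** *Under A1, a weight of budget one induces a proper rule relative to $\mathcal P_\mu$ if and only if the conditional distribution of $Y$ given $Z$ is $Z$. In that case $L(P,Y,U)$ is the likelihood of the perturbed observation $Z$, and (2) is a noisy ABC posterior.*

The proof is in Appendix A.5.

### 4.2 Two simulations

A second simulation allows $L$ to have a pair of non-real zeros, and frozen noise can spread these zeros over a circle. For an angle $\phi$, define

$$B_\phi(t,t')=1-(t+t')\cos\phi+tt'.$$

This is a convex combination of $(1-t)(1-t')$ and $(1+t)(1+t')$. Hence it lies in $[(1-\tau)^2,(1+\tau)^2]$ whenever $|t|,|t'|\le\tau<1$. If $T$ and $T'$ are independent with mean $t$, then $\mathbb EB_\phi(T,T')=B_\phi(t,t)$. Moreover, for $|t|<1$,

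$$\log B_\phi(t,t)=\log|1-te^{i\phi}|^2=-2\sum_{j\ge1}\frac{t^j\cos j\phi}{j}.\tag{5}$$

The distribution of $\phi$ therefore selects which powers of $t$ remain in the induced score.

**Theorem 4.** *The following hold, with weights that are bounded above and away from zero.*

1. *Suppose $S$ has an unbiased estimator from $m$ simulations with $\sup|w\hat S|<1$. Let $\hat S,\hat S'$ be independent copies, and let the frozen angle $\Phi$ have density $(1+\cos\phi)/(2\pi)$ on $[0,2\pi]$. Then $W=B_\Phi(w\hat S,w\hat S')$ has budget $2m$ and induces $wS$.*
2. *Let $k$ be continuous and positive semi-definite with $\sup_xk(x,x)\le\kappa$, and let $w\le1/(32\kappa)$. Then $wS_k$ is induced by a weight of budget two.*

*Budget two is minimal: under A1, a kernel score induced with budget one is constant on $\mathcal P_\mu$.*

The proof is in Appendix A.6. For the Gaussian kernel with bandwidth $\gamma$, the two-simulation weight is explicit and works for any $w<1/16$. Freeze a feature $\psi(x)=\cos(\xi^\top x+b)$, with $\xi\sim\mathcal N(0,\gamma^{-2}I)$ and $b$ uniform on $[0,2\pi]$. Freeze also an angle $\Phi$ with density $(1+\cos2\phi)/(2\pi)$. Then take

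$$W=B_\Phi\Big(2\sqrt w\,\{\psi(X_1)-\psi(y)\},\ 2\sqrt w\,\{\psi(X_2)-\psi(y)\}\Big).$$

**Remark 4 (Concentration).** Suppose $\Theta$ is compact, the prior has full support, and $\theta\mapsto P_\theta$ is continuous in total variation. For the weights in Theorem 4, $\log L(P_\theta,y,u)$ is bounded and continuous in $\theta$, so the uniform law of large numbers applies. Hence (2) concentrates almost surely on the minimizers of $S(P_\theta,P_0)$, as (1) does, whether or not the model is well specified.

**Remark 5 (Learning rate and boundedness).** Multiplying independent weights adds their budgets and their induced scores. Any $w$ is thus available for a kernel score with budget $2\lceil32\kappa w\rceil$. Linear growth in $w$ is necessary. Indeed, a budget $m$ implies $L(\tfrac12\delta_y+\tfrac12\delta_x,y,u)\ge2^{-m}L(\delta_y,y,u)$, and hence

$$w\,\{k(x,x)+k(y,y)-2k(x,y)\}\le4m\log2 .$$

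The same inequality shows that no finite budget induces the energy score for all distributions on an unbounded space.

### 4.3 Accuracy uniformly in the sample size

Frozen angles can also cancel the bias of a truncated Poisson estimator. Only a small fraction of the observations then needs an angle, and the target stays close to (1) itself.

Suppose $S$ has a bounded unbiased estimator from $m$ simulations. After shifting $S$ and rescaling $w$, we may assume $\hat S\in[0,1]$. For an integer $M$, put

$$\epsilon_M=4e^{4w}\frac{(4w)^{M+1}}{(M+1)!}.$$

Part 2 below uses the following regularity condition, which allows misspecification.

**A2.** The set $\Theta$ is compact and convex. The map $\theta\mapsto S(P_\theta,y)$ has three continuous derivatives, bounded uniformly in $(\theta,y)$. The function $S(P_\theta,P_0)$ has a unique minimizer $\theta^\star$, which is interior and has positive definite Hessian. The prior density is bounded, and is continuous and positive at $\theta^\star$.

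**Theorem 5.** *For every $M$ with $\epsilon_M\le1$, there is a weight of budget $(M+2)m$ that induces exactly $wS$. These weights satisfy statements 1 and 2, where expectations are over the frozen noise.*

1. *For every dataset and every $\bar\theta\in\Theta$,*
$$\mathbb E\,\mathrm{KL}(\pi_S\|\pi_W)\le\log\int\exp\Big\{5\epsilon_M\sum_{i=1}^n\big(S(P_\theta,y_i)-S(P_{\bar\theta},y_i)\big)^2\Big\}\,\pi_S(d\theta\mid\mathbf y_n).$$
2. *Under A2, for almost every data sequence there is $C<\infty$ such that, for all sufficiently large $M$,*
$$\sup_{n\ge1}\ \mathbb E\,\mathrm{KL}(\pi_S\|\pi_W)\le C\epsilon_M .$$
3. *The factorial rate is optimal up to the constant in the exponent. For every non-constant bounded kernel score there are a model satisfying A2 and a constant $C'$ such that, at $n=1$, every weight of budget $m'\ge2$ has $\|\pi_W-\pi_S\|_1\ge (m')^{-C'm'}$.*

The proof is in Appendix A.7. By Pinsker's inequality, a budget of order $\log(1/\delta)/\log\log(1/\delta)$ gives expected total variation error $\delta$ for all sample sizes at once. In general, no smaller order does.

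## 5 Related approaches

The closest work is Frazier et al. (2024). For the weight $e^{-w\hat S}$ with one shared batch, they bound the error at fixed $n$ and derive concentration rates that depend on $m$. They also give an exact zig-zag sampler, which requires unbiased gradients. Lu et al. (2026) develop a debiased PM method for generalized posteriors. In econometrics, simulated maximum likelihood is known to be inconsistent in general with a fixed number of draws (Gouriéroux and Monfort, 1996). These works concern particular weights, whereas Theorems 1–3 cover all weights in the stated classes.

The Poisson estimator goes back at least to Bhanot and Kennedy (1985); see also Beskos et al. (2006). It implements (1) exactly for a bounded $\hat S$ when an unbounded number of simulations is allowed. Jacob and Thiery (2015) study when non-negative unbiased estimators exist. The idea that a light-tailed cost forces an analytic continuation is taken from Nacu and Peres (2005). Our addition is that propriety removes the zeros of this continuation. Unbiased estimation of the score itself is studied by Ferro (2014) and Kimpara et al. (2023).

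For finite $\mathcal X$, the first-order condition for propriety of $-\log L$ is the equation behind the Horn uniformization of Kapranov (1991). Huh (2014) used it to classify models with a rational maximum likelihood estimator. The finite case of Theorem 2 is essentially their result, and our comparison of poles follows their idea. On a general space, we must first show that a continuum of observations can produce only countably many factors.

The interpretation of ABC as exact inference for perturbed data is due to Wilkinson (2013) and Fearnhead and Prangle (2012). Theorem 4 uses the classical series (5), the random features of Rahimi and Recht (2007), and the rounding of Krivine (1979).

Finally, a fixed number of simulations can give consistency if the simulator's own random numbers are frozen, as in the method of simulated moments (McFadden, 1989). That approach requires control of those numbers, and its target depends on how the simulator is coded. The target (2) depends on the simulator only through $P_\theta$.

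## 6 Conclusion

We have treated the PM target as a scoring rule posterior in its own right. For continuous data, no plain weight with a fixed budget per observation is consistent for all models. Propriety can be restored in two ways. One is a random budget, for which the Poisson estimator of a kernel score has the smallest possible cost index among continuous informative rules. The other is frozen noise, for which two simulations are necessary and sufficient to obtain a kernel score.

Our results concern the target distribution. We have not analysed mixing or run experiments. A product of $n$ independent weights can have a large relative variance, so blockwise or correlated updates will matter in practice. It also remains open to describe all proper rules that frozen noise induces with a given budget $m\ge2$.

## Appendix A Proofs of theoretical results

### A.1 Proof of Theorem 1

Statement 3 trivially implies 1.

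Assume 2, and let $\hat S$ take values in $[c_0,c_1]$ with $c_0<c_1$. Draw $J\sim\mathrm{Poisson}(c_1-c_0)$ and independent estimates $\hat S_1,\dots,\hat S_J$, and put

$$W=e^{-c_0}\prod_{i\le J}\frac{c_1-\hat S_i}{c_1-c_0}.$$

This weight is bounded and has mean $e^{-S}$. Since $N=mJ$ and $\mathbb P(J\ge i)\le(c_1-c_0)^i/i!$, its cost index is at most $m$. This proves 3.

Now assume 1, with $L=e^{-S}$. The weight sees $P$ only through simulations. Hence there are functions $W_j\ge0$, not depending on $P$, such that

$$\mathbb E[W\mathbf 1\{N=j\}]=\int W_j(x_1,\dots,x_j,\mathbf y)\,dP^{\otimes j}.$$

**Step 1: entire extension.** Fix probability vectors $q^0,q^1\in(0,1]^s$ and let $q(t)=(1-t)q^0+tq^1$ for $t\in\mathbb C$. For $z\in\mathcal X^s$, with repeated points allowed, let $P_{t,z}=\sum_iq_i(t)\delta_{z_i}$. For $I=(i_1,\dots,i_r)\in\{1,\dots,s\}^r$, write $z_I=(z_{i_1},\dots,z_{i_r})$ and $q^I=q_{i_1}\cdots q_{i_r}$. Define

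$$L_{I,z}(t)=\sum_{j\ge0}\int W_j(\cdot,z_I)\,dP_{t,z}^{\otimes j}.$$

Since $W_j\ge0$, we can bound the $j$-th term by using the probability measure proportional to $\sum_i|q_i(t)|\delta_{z_i}$. Its modulus is at most

$$\omega_j\|q(t)\|_1^j\le\omega_j(1+2|t|)^j.$$

Thus $L_{I,z}$ is entire of order at most $\alpha$, and it is locally bounded uniformly in $z$. For $t\in[0,1]$ it equals $L(P_{t,z},z_I)$, which is positive and continuous in $z$. By Vitali's convergence theorem, $z\mapsto L_{I,z}$ is continuous for locally uniform convergence on $\mathbb C$.

**Step 2: the zeros lie in a fixed countable set.** For $t\in(0,1)$, propriety says that $t'\mapsto\sum_Iq(t)^I\log L_{I,z}(t')$ is maximal on $[0,1]$ at $t'=t$. Therefore

$$\sum_Iq(t)^I\,\frac{L_{I,z}'(t)}{L_{I,z}(t)}=0 .$$

By the identity theorem, this holds as an identity of meromorphic functions on $\mathbb C$.

Let $t_0$ be a zero of some $L_{I,z}$, and let $a_I\ge0$ be the order of vanishing of each $L_{I,z}$ at $t_0$. Taking the residue gives $\sum_Ia_I\,q(t_0)^I=0$. For a nonzero array $(a_I)$ of non-negative integers, the polynomial $\sum_Ia_Iq(t)^I$ is positive on $[0,1]$, so it has finitely many roots. There are countably many such arrays. All zeros therefore lie in a countable set $E$ that does not depend on $z$.

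**Step 3: there are no zeros.** Take a circle centred at $0$ that avoids $E$. By the argument principle and Step 1, the number of zeros of $L_{I,z}$ inside it is a continuous function of $z$. Since $\mathcal X^s$ is connected, this number is constant.

When $z_1=\dots=z_s$, the function $L_{I,z}$ is a positive constant, so the number is zero. The circle can be taken arbitrarily large, so $L_{I,z}$ has no zeros for any $z$.

By Hadamard's factorization theorem, a zero-free entire function of order less than $m+1$ is the exponential of a polynomial of degree at most $m$. Hence $t\mapsto S(P_{t,z},z_I)$ is such a polynomial.

**Step 4: the estimator.** The function $q\mapsto S(\sum_iq_i\delta_{z_i},z_I)$ is smooth on the open simplex, because the series for $L$ converges locally uniformly in $q\in\mathbb C^s$. By Step 3, all its directional derivatives of order $m+1$ vanish. It is therefore a polynomial of degree at most $m$, and by continuity this holds on the closed simplex.

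Any block $\mathbf y$ can be included among the $z_i$ with zero mass, so the same conclusion holds for arbitrary $\mathbf y$. If $m=0$, continuity finishes the proof. Otherwise, define

$$\hat S(x_1,\dots,x_m,\mathbf y)=\frac1{m!}\sum_{\emptyset\ne A\subseteq\{1,\dots,m\}}(-1)^{m-|A|}\,|A|^m\,S\Big(\frac1{|A|}\sum_{j\in A}\delta_{x_j},\,\mathbf y\Big).\tag{6}$$

This function is continuous. On each simplex, (6) is the polarization formula for the homogeneous polynomial of degree $m$ that agrees with $S(\cdot,\mathbf y)$. Hence $S(P,\mathbf y)=\int\hat S\,dP^{\otimes m}$ for finitely supported $P$, and by continuity for all $P$. ∎

### A.2 Proof of Corollary 1

Part 1 is Theorem 1 with $m=0$. In the other parts, write $S=S_W$.

For part 2, Theorem 1 shows that $S(\cdot,Q)$ is affine. Put $Q_\epsilon=(1-2\epsilon)Q+\epsilon P+\epsilon P'$. The affine function $S(\cdot,Q_\epsilon)$ is minimal at $Q_\epsilon$, so it takes its minimal value at both $P$ and $P'$. Letting $\epsilon\to0$ gives $S(P,Q)=S(P',Q)$.

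For part 3, let $P_t=(1-t)P+tQ$ and $\varphi(t)=S(P_t,P_t)$. The function $S(P_s,P_t)$ is at most quadratic in $s$ and affine in $t$. By propriety, its $s$-derivative vanishes at $s=t$. Therefore

$$S(P_s,P_t)=\varphi(s)+(t-s)\varphi'(s).\tag{7}$$

The polynomial $\varphi$ has degree at most three. At $t=0$, the coefficient of $s^3$ on the right of (7) is $-2$ times that of $\varphi$, so $\varphi$ is at most quadratic. Polarizing as in (6), we get $S(P,P)=\iint h\,dP\,dP$ for a continuous symmetric $h$. Taking $s=0$, $t=1$ and $Q=\delta_y$ in (7) gives

$$S(P,y)=2\int h(x,y)\,P(dx)-\iint h\,dP\,dP .$$

Propriety now reads $\iint h\,d(P-Q)^{\otimes2}\le0$. Hence, for any fixed $x_0$, the kernel

$$k(x,x')=h(x,x_0)+h(x_0,x')-h(x,x')-h(x_0,x_0)$$

is positive semi-definite. Substitution shows that $S_k-S$ depends only on $y$. ∎

### A.3 A first-order condition

For a weight of budget $m$, we may assume that exactly $m$ simulations are drawn. Averaging over internal randomness and permutations, we may also assume that $W=W(x_1,\dots,x_m,y,u)$ is symmetric in the $x_j$. For bounded measurable $f$, put

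$$L_{y,u}(f)=\int W(x_1,\dots,x_m,y,u)\prod_jf(x_j)\,d\mu^{\otimes m}.$$

This is a homogeneous polynomial of degree $m$ in $f$, normalized so that $L_{y,u}(1)=1$.

Call a bounded function $f$ *positive* if $\inf f>0$, and for such $f$ put $\ell_y(f)=\mathbb E_U\log L_{y,U}(f)$. Since $W\ge0$, we have at $f$

$$|\log L|\le m\|\log f\|_\infty,\qquad|D_hL|\le m\|h/f\|_\infty L,\qquad|D_gD_hL|\le m^2\|g/f\|_\infty\|h/f\|_\infty L .$$

These bounds justify the differentiations under the integral sign below.

**Lemma 1.** *If $S_W$ is proper relative to $\mathcal P_\mu$, then for all positive $f$ and bounded $g,h$,*

$$\int f(y)\,D_h\ell_y(f)\,\mu(dy)=m\int h\,d\mu,\tag{8}$$

$$\int g(y)\,D_h\ell_y(f)\,\mu(dy)=\int h(y)\,D_g\ell_y(f)\,\mu(dy).\tag{9}$$

*Proof.* If $\int f\,d\mu=1$ and $\int h\,d\mu=0$, then (8) is the first-order condition for propriety. For $h=f$, it follows from Euler's identity $D_f\ell_y(f)=m$. Linearity gives (8) for all $h$. Its left side is unchanged when $f$ is rescaled, so it holds for all positive $f$.

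Differentiating (8) in direction $g$ gives $\int g\,D_h\ell_y\,d\mu=-\int f\,D_gD_h\ell_y\,d\mu$. The right side is symmetric in $g$ and $h$, which proves (9). ∎

### A.4 Proof of Theorem 2

Assume that $S_W$ is proper. Choose increasing finite algebras that generate the Borel sets. Let $V_\nu$ be the finite-dimensional space of real functions measurable for the $\nu$-th algebra, and let $V=\bigcup_\nu V_\nu$.

A *form* is a function on $V$ whose restriction to each $V_\nu$ is a homogeneous polynomial of one fixed degree. A *prime* is a form $F$ of positive degree, with $F(1)=1$, that is irreducible on $V_\nu$ for all large $\nu$.

**Step 1: factorization.** Factor $L_y$ on $V_\nu$ into irreducible polynomials. These are homogeneous, and we normalize them to equal one at $f=1$. Restricting from $V_{\nu+1}$ to $V_\nu$ preserves the degree of each factor, because none vanishes at $1$.

The number of factors is therefore non-increasing in $\nu$, and so is eventually constant. From then on, irreducible factors restrict to irreducible factors and can be labelled compatibly. This gives a unique factorization into primes,

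$$L_y=\prod_FF^{a_F(y)},\qquad\sum_Fa_F(y)\deg F=m .$$

Each $a_F$ is measurable. Indeed, $a_F(y)\ge j$ if and only if $F^j$ divides $L_y$ on every $V_\nu$, and these are linear conditions on the coefficients of $L_y$.

We will use the following consequence of unique factorization, obtained by clearing denominators.

> (∗) Let $F_1,\dots,F_s$ be non-proportional irreducible polynomials, and let $\deg H_i<\deg F_i$. If $\sum_iH_i/F_i$ equals a fraction whose denominator is not divisible by $F_1$, then $H_1=0$.

**Step 2: symmetry.** For almost all $(x,y)$, define the form

$$G_{x,y}(f)=m\int W(x,x_2,\dots,x_m,y)\prod_{j\ge2}f(x_j)\,d\mu^{\otimes(m-1)}.$$

Then $D_hL_y=\int h(x)\,G_{x,y}\,\mu(dx)$. By (9), for each positive $f$, the integrable function $G_{x,y}(f)/L_y(f)$ is almost everywhere symmetric in $(x,y)$. Apply this to the countably many positive $f\in V$ with rational values. For almost all $(x,y)$, we obtain

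$$G_{x,y}/L_y=G_{y,x}/L_x\tag{10}$$

as rational functions on every $V_\nu$.

**Step 3: derivatives of primes.** Fix $y$. Take $\nu$ so large that the primes of $L_y$ are distinct and irreducible on $V_\nu$. Consider the linear map

$$T\big((H_F)_F\big)=L_y\sum_{F\mid L_y}a_F(y)\,H_F/F,$$

where each $H_F$ is homogeneous of degree $\deg F-1$ on $V_\nu$. It acts between finite-dimensional spaces, and it is injective by (∗).

For every $h\in V$, the product rule gives $\int h(x)G_{x,y}\,\mu(dx)=T\big((D_hF)_F\big)$ on $V_\nu$. A linear functional that vanishes on the range of $T$ therefore vanishes on $G_{x,y}$ for almost all $x$. Hence $G_{x,y}$ lies in the range of $T$ for almost all $x$. Applying $T^{-1}$ gives polynomials $F_x$, integrable in $x$, such that

$$\frac{G_{x,y}}{L_y}=\sum_Fa_F(y)\frac{F_x}{F}\quad\text{for almost all }x,\qquad D_hF=\int h(x)F_x\,\mu(dx)\quad\text{for }h\in V.\tag{11}$$

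The second identity determines $F_x$ almost everywhere. So $F_x$ does not depend on $y$ and is compatible with restriction in $\nu$. We may therefore regard it as a form.

**Step 4: only countably many primes occur.** Fix $y$ such that (10) holds for almost all $x$, and let $F$ be a prime of $L_y$. Combine (10), (11) and (∗) on a large enough $V_\nu$. This shows that $F_x=0$ for almost all $x$ with $a_F(x)=0$.

On the other hand, Euler's identity gives $\int F_x(1)\,\mu(dx)=\deg F>0$. Hence $\int a_F\,d\mu>0$.

The integrals $\int a_F\,d\mu$ sum to at most $m$ over any finite set of primes. The set $\mathcal F$ of primes for which this integral is positive is therefore countable. We have just shown that it contains the primes of almost every $L_y$.

**Step 5: the primes are linear.** Since $\mathcal F$ is countable, the first identity in (11) holds for almost all pairs $(x,y)$, and also with $x$ and $y$ exchanged. By (10) and (∗), for almost all $(x,y)$,

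$$a_F(y)F_x=a_F(x)F_y\qquad\text{for all }F\in\mathcal F .$$

Integrating against $h(x)\,\mu(dx)\,\mu(dy)$ gives

$$D_hF=\lambda_F(h)\,D_1F,\qquad\text{where }\lambda_F(h)=\frac{\int a_Fh\,d\mu}{\int a_F\,d\mu}.$$

Thus $F$ is constant along the kernel of $\lambda_F$. Consequently $F(f)=F(\lambda_F(f)\cdot1)=\lambda_F(f)^{\deg F}$, and irreducibility forces $F=\lambda_F$.

This proves (3) for densities in $V$, together with $\sum_Fa_F=m$. By martingale convergence, any bounded density is a bounded almost-everywhere limit of elements of $V$. Dominated convergence extends (3) to $\mathcal P_\mu$.

**Remaining claims.** Formula (3) gives (4), and hence propriety. To realize it, let the list $j_1(y),\dots,j_m(y)$ contain each $j$ exactly $a_j(y)$ times, and take $W=c(y)\prod_ia_{j_i(y)}(X_i)$.

Finally, the sequence $(a_j(y))_j$ takes only countably many values. If $\mu$ is not discrete, one of its level sets contains disjoint sets $A,A'$ of equal positive measure. The densities $1$ and $1+(\mathbf 1_A-\mathbf 1_{A'})/2$ then give the same value of (3), so the rule is not strictly proper. ∎

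### A.5 Proof of Theorem 3

Write $Z(g)=\int g\,dZ$ and $R(g)=g(Y)-Z(g)$, and assume propriety. Identity (8) reads

$$\mathbb E\big[f(Y)Z(h)/Z(f)\big]=\int h\,d\mu .$$

Subtract the case $f=1$ from the case $f=1+tg$. For small $t\neq0$, this gives

$$\mathbb E\,\frac{R(g)Z(h)}{1+tZ(g)}=0 .$$

All variables are bounded, so we may expand in $t$. Thus, for all bounded $g,h$,

$$\mathbb E\big[R(g)Z(h)Z(g)^j\big]=0\qquad(j\ge0).\tag{12}$$

Taking $h=1$ gives $\mathbb E[R(g)Z(g)^j]=0$. Differentiate this identity in $g$ in direction $h$. By (12), what remains is $\mathbb E[R(h)Z(g)^j]=0$.

It follows that $\mathbb E[R(h)e^{iZ(g)}]=0$ for all bounded $g$. Since $Z(g)$ is linear in $g$, uniqueness of Fourier transforms shows that $R(h)$ is orthogonal to every bounded function of $(Z(g_1),\dots,Z(g_s))$. Hence $\mathbb E[h(Y)\mid Z]=Z(h)$, as claimed.

Conversely, assume this identity. When $Y$ has density $f$, the law of $Z$ has density $\mathbb E[f(Y)\mid Z]=Z(f)$ relative to its law under $\mu$. Since $Z(f)=L_{Y,U}(f)$, the function $L$ is the likelihood of $Z$. Then $S_W(P,Q)-S_W(Q,Q)$ is the KL divergence between the laws of $Z$ under $Q$ and $P$, which is non-negative. ∎

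### A.6 Proof of Theorem 4

Suppose $\Phi$ has density $(1+\sigma\cos j\phi)/(2\pi)$ with $\sigma=\pm1$. By (5),

$$-\mathbb E\log B_\Phi(t,t)=\sigma t^j/j\qquad(|t|<1).\tag{13}$$

**Part 1.** Here $L=B_\Phi(wS,wS)$. Apply (13) with $j=1$ and $\sigma=1$.

**Part 2.** We first construct a random sign $\sigma$ and a random function $\psi$ with $|\psi|\le1$ such that

$$k(x,y)=C\,\mathbb E[\sigma\,\psi(x)\psi(y)],\qquad C<4\kappa .\tag{14}$$

This is Krivine's construction. Write $k(x,y)=\kappa\langle e(x),e(y)\rangle$, where $e$ is a continuous map into the unit ball of a separable Hilbert space. With $c=\log(1+\sqrt2)$, put

$$v_\pm(x)=\bigoplus_{j\ge0}(\pm1)^j\sqrt{\frac{c^{2j+1}}{(2j+1)!}}\;e(x)^{\otimes(2j+1)} .$$

Then $\langle v_+(x),v_-(y)\rangle=\sin(ck(x,y)/\kappa)$ and $\|v_\pm(x)\|^2\le\sinh c=1$. Adding one new coordinate to $v_+$ and a different one to $v_-$, we make them unit vectors without changing this inner product.

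Let $G$ be a measurable isonormal Gaussian process, and put $\chi_\pm(x)=\operatorname{sgn}G(v_\pm(x))$. For unit vectors, $\mathbb E[\operatorname{sgn}G(v)\operatorname{sgn}G(v')]=\frac2\pi\arcsin\langle v,v'\rangle$. Hence

$$\mathbb E[\chi_+(x)\chi_-(y)]=\frac{2c}{\pi\kappa}\,k(x,y).$$

Take an independent fair sign $\sigma$ and set $\psi=(\chi_++\sigma\chi_-)/2$. Then (14) holds with $C=\pi\kappa/c<4\kappa$. For the Gaussian kernel, the cosine features give (14) with $\sigma=1$ and $C=2$.

Now freeze $(\sigma,\psi,\Phi)$, where $\Phi$ has conditional density $(1+\sigma\cos2\phi)/(2\pi)$. Put

$$t(x)=\sqrt{2Cw}\,\{\psi(x)-\psi(y)\},\qquad W=B_\Phi\big(t(X_1),t(X_2)\big).$$

Since $|t|\le\sqrt{8Cw}<1$, the weight is bounded above and away from zero. By (13) and (14),

$$S_W(P,y)=Cw\,\mathbb E\Big[\sigma\Big(\int\psi\,dP-\psi(y)\Big)^2\Big]=w\,\{S_k(P,y)+k(y,y)\}.$$

**Minimality.** Take a weight of budget one and a bounded $g$ with $\int g\,d\mu=0$. In the notation of Appendix A.5,

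$$S_W\big((1+tg)\mu,\,\mu\big)=-\mathbb E\log(1+tZ(g)).$$

Its fourth derivative at $t=0$ is $6\,\mathbb EZ(g)^4$. A kernel score is at most quadratic in $t$, so $Z(g)=0$ almost surely. As $g$ was arbitrary, the score is constant on $\mathcal P_\mu$. ∎

### A.7 Proof of Theorem 5

**Construction.** Write $\epsilon=\epsilon_M$ and $T_M(z)=\sum_{j\le M}(wz)^j/j!$. For complex $|z|\le4$,

$$\big|1-e^{-wz}T_M(z)\big|=\Big|\int_0^{wz}\frac{e^{-s}s^M}{M!}\,ds\Big|\le\frac\epsilon4\le\frac14 .$$

Hence $b(z)=-\log\big(e^{-wz}T_M(z)\big)=\sum_{j\ge1}b_jz^j$ is holomorphic on this disc, with $|b|\le\epsilon/2$. Its coefficients are real, and Cauchy's estimate gives $|b_j|\le\epsilon4^{-j}/2$.

The numbers $\beta_j=-j2^jb_j/\epsilon$ thus satisfy $\sum_j|\beta_j|\le1$. We may therefore freeze an angle $\Phi$ with density $(1+\sum_j\beta_j\cos j\phi)/(2\pi)$, together with an independent $\eta\sim\mathrm{Bernoulli}(\epsilon)$.

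Let $v=1-S(P,y)$, and let $\hat v_1,\dots,\hat v_{M+2}\in[0,1]$ be independent unbiased estimates of $v$. Take

$$W=\Big(\sum_{j=0}^M\frac{w^j}{j!}\,\hat v_1\cdots\hat v_j\Big)\,B_\Phi\big(\hat v_{M+1}/2,\ \hat v_{M+2}/2\big)^{\eta}.$$

With $g_\phi(v)=\log B_\phi(v/2,v/2)$, we have

$$\log L=wv-b(v)+\eta\,g_\Phi(v).$$

By (5), $\mathbb E[\eta\,g_\Phi(v)]=-\epsilon\sum_j\beta_j2^{-j}v^j/j=b(v)$. Therefore $S_W=wS-w$, which we identify with $wS$.

**Part 1.** Let $v_i(\theta)=1-S(P_\theta,y_i)$, and put

$$\zeta_i(\theta)=\eta_i\big\{g_{\Phi_i}(v_i(\theta))-g_{\Phi_i}(v_i(\bar\theta))\big\},\qquad\Delta=\sum_i(\zeta_i-\mathbb E\zeta_i).$$

Then $\pi_W\propto\pi_S\,e^{\Delta}$. Since $|g_\phi'|\le2$ on $[0,1]$, we have $|\zeta_i|\le2$ and $\mathbb E\zeta_i^2\le4\epsilon\,(v_i(\theta)-v_i(\bar\theta))^2$. The inequality $e^x-1-x\le\frac54x^2$ for $|x|\le2$ gives

$$\log\mathbb Ee^{\zeta_i-\mathbb E\zeta_i}\le\mathbb E\big[e^{\zeta_i}-1-\zeta_i\big]\le5\epsilon\,\big(v_i(\theta)-v_i(\bar\theta)\big)^2 .$$

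Also,

$$\mathrm{KL}(\pi_S\|\pi_W)=\log\int e^\Delta\,d\pi_S-\int\Delta\,d\pi_S .$$

The last term has mean zero. Jensen's inequality and the independence of the $\zeta_i$ give the claim.

**Part 2.** Let $f_n(\theta)=n^{-1}\sum_iS(P_\theta,y_i)$, and take $\bar\theta$ to be a minimizer of $f_n$. By the strong law and equicontinuity, $f_n$ and its first two derivatives converge uniformly, almost surely, to those of $S(P_\theta,P_0)$. By A2, $\bar\theta\to\theta^\star$.

For all $n$ beyond some $n_0$, the Hessian of $f_n$ is uniformly positive definite near $\theta^\star$, and $f_n-f_n(\bar\theta)$ is bounded away from zero elsewhere. Hence there are constants $c_1,c_2>0$ such that

$$c_1\|\theta-\bar\theta\|^2\le f_n(\theta)-f_n(\bar\theta)\le c_2\|\theta-\bar\theta\|^2\qquad(\theta\in\Theta,\ n\ge n_0).$$

After enlarging $n_0$, the conditions on the prior give

$$\pi_S(\theta\mid\mathbf y_n)\le c_3\,n^{p/2}\exp\{-wc_1n\|\theta-\bar\theta\|^2\}.$$

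Let $Q_n(\theta)$ be the sum of squares in part 1. The bound on first derivatives gives $Q_n(\theta)\le c_4n\|\theta-\bar\theta\|^2$. With $a=wc_1/(2c_4)$, it follows that $\int e^{aQ_n}\,d\pi_S\le c_5$ for $n\ge n_0$.

Once $5\epsilon_M\le a$, Jensen's inequality bounds the right side of part 1 by $(5\epsilon_M/a)\log c_5$. For $n<n_0$, it is at most $5\epsilon_Mn_0$, because $Q_n\le n$.

**Part 3.** Since the score is non-constant, there are $x,y$ with

$$\lambda=w\{k(x,x)+k(y,y)-2k(x,y)\}>0.$$

Take $P_\theta=(1-\theta)\delta_y+\theta\delta_x$, the uniform prior on $[0,1]$, and $P_0=\frac12(\delta_x+\delta_y)$. This model satisfies A2. By symmetry, assume that the observation is $y$. Then $\pi_S$ is proportional to $g(\theta)=e^{-\lambda\theta^2}$, whereas $\pi_W$ is a polynomial of degree at most $m'$.

Let $j\in\{m'+1,m'+2\}$ be even. We have $g(\theta)=\mathbb E\cos(\theta\xi)$ with $\xi\sim\mathcal N(0,2\lambda)$. For $0\le\theta\le\theta_0:=\min\{1,(2\lambda(j+1))^{-1/2}\}$, the bound $\cos x\ge1-x^2/2$ gives

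$$|g^{(j)}(\theta)|\ge\mathbb E[\xi^j]\,\big(1-\lambda(j+1)\theta^2\big)\ge\tfrac12(2\lambda)^{j/2}.$$

The $j$-th finite difference with step $\tau=\theta_0/(j+1)$ annihilates every polynomial $q$ of degree at most $m'$. Apply it to $g-q$ and integrate its modulus over $[0,\tau]$. This gives

$$2^j\,\|g-q\|_1\ge\tfrac12\,\tau^{j+1}(2\lambda)^{j/2}.$$

The step $\tau$ is at least a constant times $j^{-3/2}$, and $\int_0^1g\le1$. Hence $\|\pi_W-\pi_S\|_1\ge(m')^{-C'm'}$ for a constant $C'$ that depends only on $\lambda$. ∎
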